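\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The sorting trick can be polynomially worse than ignoring the symmetry, whatever the design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel becomes permutation invariant when both of its arguments are sorted. This is far cheaper than group averaging, and Chaimanowong and Zhu showed that it improves fill-distance bounds for interpolation. They asked which designs make the most of it. We answer this question for smooth targets and the Mat\'ern kernel of any real order $s>d/2$ on $[0,1]^d$. For $d\ge3$ and a generic smooth invariant target, the least $L^2$ error of sorted interpolation over all $n$-point designs has exact order $n^{-(2s+1)/(2d-2)}$, even if the design depends on the target. The same holds for generic smooth targets in the range of the kernel's integral operator, which the \emph{unsorted} kernel interpolates on a grid with error $O(n^{-2s/d})$. Sorting is then polynomially worse than ignoring the symmetry, and for large $d$ it nearly squares the number of samples needed. For $d=2$, a graded design removes the loss. The lower bound extends to ridge regression and to other finite groups.
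\end{abstract}

\section{Introduction}

A function $f$ on $\X=[0,1]^d$ is \emph{permutation invariant} if reordering the coordinates does not change its value. There are two standard ways to build this property into a kernel $\K$. \emph{Group averaging} gives a kernel $\K^{perm}$ with $d!$ terms. \emph{Canonicalization} gives $\K^{\sort}(x,y):=\K(\sort x,\sort y)$, where $\sort$ arranges the coordinates in decreasing order and so maps $\X$ onto the simplex
\[
\Omega:=\X^{\sort}=\{1\ge x^1\ge\cdots\ge x^d\ge0\}.
\]

Chaimanowong and Zhu \cite{CZ} bound the error of interpolation with $\K^{\sort}$ by a power of the fill distance, and show that sorting never increases the fill distance. Their bound is weaker near the diagonals $x^a=x^b$, where $\K^{\sort}$ is not differentiable, but this region makes a vanishing contribution to their $L^2$ bound. They leave open how the design should be chosen.

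We determine what the best design achieves when the target is smooth and $\K$ is the Mat\'ern kernel of order $s$. Take an invariant target $f=\int\K(\cdot,y)F(y)\,dy$ with $F$ smooth and supported inside the cube. It is classical that $\K$, and hence $\K^{perm}$, interpolates $f$ on a grid with error $O(n^{-2s/d})$. For generic such $f$, we prove in Theorem \ref{thm:main} that
\[
\inf_{\#X\le n}\|f-\hat f_X^{\sort}\|_{L^2}\asymp
\begin{cases}n^{-2s/d},&d=2,\\ n^{-(2s+1)/(2d-2)},&d\ge3.\end{cases}
\]
For $d\ge3$ the exponent is strictly less than $2s/d$. To match the accuracy of $n$ unsorted grid samples, the sorted kernel needs at least $cn^q$ samples, where
\[
q=\frac{4s(d-1)}{d(2s+1)}>\frac{2(d-1)}{d+1}.
\]
This holds for every design, including adaptive and greedy ones.

The reason is that sorted interpolation approximates the minimal-norm extension of $f|_\Omega$, and this extension has a kink along the diagonals even though $f$ does not. The kink has dimension $d-1$, so $n$ points cannot resolve it below the scale $n^{-1/(d-1)}$. For $d\ge3$, every design of optimal order must spend a fixed fraction of its points on inputs with two nearly equal coordinates.

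Our results are asymptotic in $n$ for a fixed kernel and dimension. They are consistent with the upper bounds of \cite{CZ} and with the gains observed there at small $n$. The lower bound covers every combination of $n$ sorted kernel sections whose RKHS norm is at most that of the target. We do not know whether it holds for unrestricted coefficients.

\bigskip
\textbf{Related Works.} Obstructions to continuous canonicalization are proved in \cite{DLS}. Tahmasebi and Jegelka \cite{TJ} identify regimes in which canonicalization generalizes better or worse than group averaging, and \cite{SFHD} compares canonicalizations through covering numbers. Our separation is from the kernel that uses no symmetry at all, and it occurs although sorting is $1$-Lipschitz.

The doubled rate $n^{-2s/d}$ is due to Schaback \cite{Sch}. General direct and inverse theorems for it, in terms of the fill distance $h$, are in \cite{KSW,Wen}. The closest work concerns boundary effects for surface splines of integer order $m$. Johnson \cite{J98,J01} showed that their $L^2$ order is $h^{m+1/2}$. His lower bound uses designs that stay away from the boundary, so it leaves room for better designs. Indeed, Hangelbroek \cite{Han} recovers $h^{2m}$ on smooth domains with a non-interpolatory scheme that adds centers near the boundary, and the balance behind our upper bound is already visible there. L\"ohndorf and Melenk \cite{LM} announce an energy estimate for interpolation at boundary-graded points. To our knowledge, the lower bound over \emph{all} designs is new, as is its attainment by interpolation for every real order on a polytope.

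Our proofs adapt three known techniques: Savar\'e's difference quotients \cite{Sav} (see \cite{BN} for fractional operators), Wiener--Hopf factorization \cite{Esk,Gru}, and the Nitsche--Schatz iteration \cite{NS}.

\bigskip
\textbf{Notation.} As in \cite{CZ}, superscripts index coordinates. The measure $\PP$ has a density on $\X$ bounded above and below by positive constants. We write $\ip{\xi}=(1+|\xi|^2)^{1/2}$ and use the unitary Fourier transform. The real space $H^\sigma=H^\sigma(\R^d)$ has norm $\|\ip{\xi}^\sigma\hat v\|_{L^2}$. The symbols $\|\cdot\|$ and $\ip{\cdot,\cdot}$ without subscripts refer to $H^s$. The closed $r$-neighborhood of $U$ is $U^{+r}$. We put
\[
D(x):=\operatorname{dist}(x,\R^d\setminus\Omega),\qquad \Sigma_t:=\{x\in\Omega: D(x)\le t\},
\]
so $\Sigma_t$ has volume at most $Ct$. A \emph{cutoff at scale $r$} is a smooth $\chi:\R^d\to[0,1]$ with $|\partial^\alpha\chi|\le C_\alpha r^{-|\alpha|}$ for all $\alpha$. Positive constants $c,C$ may depend on $d,s,\PP$ and the target, but not on the design or on scale parameters.

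\section{Sorted Mat\'ern RKHS}\label{sec:rkhs}

Fix $d\ge2$ and a real $s>d/2$, so that $s>1$. The Mat\'ern kernel
\[
\K(x,y)=\Phi_s(x-y),\qquad \Phi_s(x):=(2\pi)^{-d}\int e^{ix\cdot\xi}\ip{\xi}^{-2s}\,d\xi,
\]
is the reproducing kernel of $H^s$. Any other fixed length scale amounts to rescaling the cube.

Let $Z:=\{v\in H^s:v|_\Omega=0\}$. For $f\in H^s$ write
\[
f=\tilde f+w,\qquad \tilde f\perp Z,\quad w\in Z.
\]
Thus $\tilde f$ is the minimal-norm extension of $f|_\Omega$. The sections $\K(\cdot,x)$, $x\in\Omega$, span a dense subspace of $Z^\perp$, so $v\mapsto v\circ\sort$ is an isometry from $Z^\perp$ onto the RKHS $\mathcal H^{\sort}$ of $\K^{\sort}$. In particular, $\|f\|_{\mathcal H^{\sort}}=\|\tilde f\|$ for invariant $f$.

We first show that $\tilde f$ has half a derivative more than $H^s$ provides.

\begin{lemma}\label{lem:half}
Let $f$ be a Schwartz function, $u\in\{w,\tilde f\}$ and $T\ge1$. Then
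\[
\int_{|\xi|\ge T}\ip{\xi}^{2s}|\hat u|^2\le \frac CT,\qquad
\int\min(\ip{\xi},T)^{4s}|\hat u|^2\le CT^{2s-1}.
\]
\end{lemma}

\begin{proof}
For $z\in\Omega$ and $0<\tau\le1/2$, let $w_z(x):=w((1-\tau)x+\tau z)$. By convexity $w_z\in Z$. Since $f-w\perp Z$,
\[
\|w_z-w\|^2=\|w_z\|^2-\|w\|^2-2\ip{f,w_z-w}.
\]
The Fourier transform gives $\|w_z\|^2\le(1-\tau)^{-d}\|w\|^2$. With the Schwartz function $F=(1-\Delta)^sf$,
\[
\ip{f,w_z-w}=\int w(y)\Big[(1-\tau)^{-d}F\Big(\frac{y-\tau z}{1-\tau}\Big)-F(y)\Big]dy=O(\tau).
\]
Hence $\|w_z-w_{z'}\|^2\le C\tau$ for all $z,z'\in\Omega$. Undoing the dilation gives $\|w(\cdot+\tau(z-z'))-w\|^2\le C\tau$. As $\Omega-\Omega$ contains a ball about $0$, we get $\|w(\cdot+y)-w\|^2\le C|y|$ for small $y$, and trivially for all other $y$.

When $|\xi|\ge T$, the mean of $|e^{iy\cdot\xi}-1|^2$ over $|y|\le1/T$ is at least $c$. This proves the first bound for $w$, and so for $\tilde f=f-w$. The second follows by summing over dyadic shells.
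\end{proof}

\paragraph{The kink at a diagonal.} Fix $x_*\in(0,1)^d$ with $x_*^1=x_*^2>x_*^3>\cdots>x_*^d$. Use orthonormal coordinates $y=(y',y^d)$ centered at $x_*$, with $y^d=(x^1-x^2)/\sqrt2$. Then $\Omega\subset\{y^d\ge0\}$. Choose $R$ so that the closed ball $B(0,2R)$ meets $\Omega$ in a half ball and contains no other point of the orbit of $x_*$. Fix $\chi_*\in C_c^\infty(B(0,2R))$ equal to $1$ on $B(0,R)$. Let $\tr$ denote the trace on $\{y^d=0\}$, and put $\Gamma:=\{|y'|<R/2\}$.

Let $\Lambda^\sigma$ be the Fourier multiplier with symbol $(\ip{\xi'}-i\xi^d)^\sigma$. It preserves real functions and is an isometry from $H^\sigma$ onto $L^2$. We use two standard facts.
\begin{itemize}
\item[(P1)] $\Lambda^s$ maps the elements of $H^s$ that vanish on $\{y^d>0\}$ onto the elements of $L^2$ that vanish there. This is the Paley--Wiener theorem, as the symbol and its reciprocal are holomorphic and of polynomial growth in $\operatorname{Im}\xi^d>0$ \cite[\S4]{Esk}.
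\item[(P2)] If a multiplier $M$ has a symbol $m$ with $|\nabla m|\le C\ip{\xi}^{k-1}$, then $[M,\chi_*]:=M\chi_*-\chi_*M$ is bounded from $H^\sigma$ to $H^{\sigma-k+1}$. This follows from Young's inequality, the rapid decay of $\hat\chi_*$, and $|m(\xi)-m(\eta)|\le C\ip{\xi-\eta}^{1+|k-1|}\ip{\eta}^{k-1}$. It applies to $\Lambda^s$ with $k=s$.
\end{itemize}

\begin{definition}
For a Schwartz function $f$, let
\[
W_f:=\Lambda^s(\chi_*f)-[\Lambda^s,\chi_*]\tilde f\in H^1,\qquad a_f:=(\tr W_f)|_\Gamma.
\]
We call $f$ \emph{nondegenerate} if $a_f\ne0$.
\end{definition}

The map $f\mapsto a_f$ is linear, and $\|a_f\|_{L^2}\le C\|f\|_{H^{s+1}}$ by (P2). The next lemma shows that $a_f$ is the strength of a singular layer of $(1-\Delta)^s\tilde f$ on the diagonal.

\begin{lemma}\label{lem:green}
For all $v\in C_c^\infty(B(0,R))$,
\[
\ip{\tilde f,v}=\int_{\R^{d-1}}\tr W_f\cdot\tr\Lambda^{s-1}v+O(\|v\|_{H^{s-1}}).
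\]
In particular, $|\ip{\tilde f,v}|\le C\|v\|_{H^{s-1}}^{1/2}\|v\|^{1/2}$.
\end{lemma}

\begin{proof}
Every element of $H^s$ that vanishes on $\{y^d>0\}$ lies in $Z$, so (P1) gives $\Lambda^s\tilde f=0$ on $\{y^d<0\}$. The function $\chi_*w$ vanishes on $\{y^d>0\}$, and hence so does $\Lambda^s(\chi_*w)$. Therefore $\chi_*\Lambda^s\tilde f=1_{\{y^d>0\}}W_f$. Since $v=\chi_*v$, (P2) yields
\[
\ip{\tilde f,v}=\int\Lambda^s\tilde f\cdot\Lambda^s(\chi_*v)=\int_{y^d>0}W_f\,\Lambda^sv+O(\|v\|_{H^{s-1}}).
\]
Put $V=\Lambda^{s-1}v$ and $P=(1-\Delta_{y'})^{1/2}$, so that $\Lambda^sv=(P-\partial_d)V$. Integration by parts turns the last integral into
\[
\int\tr W_f\cdot\tr V+\int_{y^d>0}V\,(P+\partial_d)W_f,
\]
whose second term is $O(\|V\|_{L^2})$. For the last assertion, use $\|\tr V\|_{L^2}^2\le2\|V\|_{L^2}\|\partial_dV\|_{L^2}$.
\end{proof}

\paragraph{Sorted interpolation.} For a finite set $X$, let $V_X:=\operatorname{span}\{\K(\cdot,x):x\in X\}$. Then $V_X^\perp=\{v:v|_X=0\}$, and the $\K$-interpolant $I_Xf$ is the orthogonal projection of $f$ onto $V_X$. When working with $\K^{\sort}$, we replace $X$ by $\sort X$ and so assume $X\subset\Omega$. The sorted interpolant of an invariant $f$ is $\hat f_X^{\sort}=(I_Xf)\circ\sort$.

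Put $e_X:=\tilde f-I_Xf$. Then $\|f-\hat f_X^{\sort}\|_{L^2(\X,\PP)}\asymp\|e_X\|_{L^2(\Omega)}$ for invariant $f$, and
\begin{equation}\label{eq:orth}
e_X\in V_X^\perp,\qquad \ip{e_X,v}=\ip{\tilde f,v}\quad\text{for all }v\in V_X^\perp.
\end{equation}

\section{The limits of sorting-based approximation}

\subsection{Approximation error}

\begin{definition}
A \emph{smooth target} is a permutation invariant Schwartz function on $\R^d$. The class $\mathcal R$ consists of the smooth targets $\Phi_s*F$ with $F\in C_c^\infty((0,1)^d)$.
\end{definition}

For integer $s$, the class $\mathcal R$ contains every invariant function in $C_c^\infty((0,1)^d)$. Proposition \ref{prop:example} will show that nondegeneracy is generic, both in $\mathcal R$ and among all smooth targets.

We need four estimates. In them, $f$ is a Schwartz function and $X\subset\Omega$ is finite. The first is a local form of the usual bound for functions with scattered zeros \cite{NWW}, and it fixes two constants $A$ and $t_0$. Lemmas \ref{lem:zeros}--\ref{lem:interior} hold with any convex polytope in place of $\Omega$, and their proofs are deferred to the appendix.

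\begin{lemma}[Scattered zeros]\label{lem:zeros}
There are $A\ge1$ and $t_0\in(0,1]$ with the following property. If $U\subset\Omega$, $0<\rho\le t_0$, and every point of $\Omega\cap U^{+A\rho}$ is within $\rho$ of $X$, then $\|v\|_{L^2(U)}\le C\rho^s\|v\|$ for all $v\in V_X^\perp$.
\end{lemma}

\begin{lemma}[Pairing with the extension]\label{lem:source}
Let $v\in H^s$ and $t>0$.
(i) If $\supp v\subset\{D\ge t\}$, then $|\ip{\tilde f,v}|\le Ct^{1/2-s}\|v\|_{L^2}$.
(ii) If $t\le t_0$, then, with no condition on the support,
\[
|\ip{\tilde f,v}|\le Ct^{1/2}\|v\|+C\sum_{j\ge0}(2^jt)^{1/2-s}\|v\|_{L^2(\Sigma_{2^jt})}.
\]
\end{lemma}

\begin{lemma}[Interior error]\label{lem:interior}
Let $0<\rho\le r\le1$, $\rho\le t_0$ and $U\subset\{D\ge2r\}$. If every point of $\Omega\cap U^{+(A+1)r}$ is within $\rho$ of $X$, then
\[
\|e_X\|_{L^2(U)}\le C\rho^{2s}r^{-s}\big(r^{1/2}+\|e_X\|\big).
\]
\end{lemma}

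The fourth estimate measures the cost of an unresolved kink. Let $N_X(t)$ be the number of points of $X$ within distance $t$ of the hyperplane $x^1=x^2$.

\begin{lemma}[Energy of the kink]\label{lem:energy}
If $f$ is nondegenerate, there are $\kappa,t_1>0$ such that $\|e_X\|^2\ge ct$ whenever $t\le t_1$ and $N_X(t)\le\kappa t^{1-d}$.
\end{lemma}

\begin{proof}
Choose $b\in C_c^\infty(\Gamma)$ with $\int a_fb=1$. Choose a real $\eta\in C_c^\infty(-1,1)$ with
\[
(2\pi)^{-1/2}\int(-i\tau)^{s-1}\hat\eta(\tau)\,d\tau=1.
\]
This is possible because the left side is a nonzero, real, homogeneous distribution acting on $\eta$. For small $t$, the function $v_t(y):=t^{s-1}b(y')\eta(y^d/t)$ is supported in $B(0,R)$. The Fourier transform of $\tr\Lambda^{s-1}v_t$ is
\[
\hat b(\xi')\,(2\pi)^{-1/2}\int(t\ip{\xi'}-i\tau)^{s-1}\hat\eta(\tau)\,d\tau,
\]
which tends to $\hat b$ in $L^2$ as $t\to0$, by dominated convergence. Also $\|v_t\|_{H^\sigma}\le C_\sigma t^{s-1/2-\sigma}$ for integer $\sigma\ge0$, and by interpolation for real $\sigma\ge0$. Lemma \ref{lem:green} now gives $\ip{\tilde f,v_t}\to1$.

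Next we cut holes around the design points. Fix $\theta\in C_c^\infty((-1,1)^{d-1})$ with $\sum_{k\in\mathbb Z^{d-1}}\theta(\cdot-k)=1$. Call $k$ \emph{occupied} if $v_t(y)\theta(y'/t-k)\ne0$ for some $y\in X$. At most $2^{d-1}N_X(t)$ indices are occupied. Let
\[
u_t(y):=v_t(y)\sum_{k\text{ occupied}}\theta(y'/t-k).
\]
Then $v_t-u_t$ vanishes on $X$. The support of $u_t$ has volume at most $C\kappa t$, and $|\partial^\alpha u_t|\le C_\alpha t^{s-1-|\alpha|}$. So $\|u_t\|_{H^\sigma}\le C_\sigma\kappa^{1/2}t^{s-1/2-\sigma}$, and Lemma \ref{lem:green} gives $|\ip{\tilde f,u_t}|\le C\kappa^{1/2}$. For small $\kappa$ and $t_1$, (\ref{eq:orth}) yields
\[
\tfrac12\le\ip{\tilde f,v_t-u_t}=\ip{e_X,v_t-u_t}\le Ct^{-1/2}\|e_X\|.\qedhere
\]
\end{proof}

\paragraph{An overview of the main results.} Lemma \ref{lem:energy} bounds the error from below in the RKHS norm. The usual route from there to $L^2$ is an inverse inequality, but such inequalities deteriorate when points cluster. Theorem \ref{thm:lower} uses norm minimality and Lemma \ref{lem:source} instead, and needs no assumption on the design. Theorem \ref{thm:upper} constructs a matching design, and Theorem \ref{thm:main} compares the three kernels.

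\begin{theorem}[Lower bound for every design]\label{thm:lower}
Let $f$ be a nondegenerate smooth target and $2\le p\le\infty$. Let $X$ have at most $n$ points, and let $g\in\operatorname{span}\{\K^{\sort}(\cdot,x):x\in X\}$ satisfy $\|g\|_{\mathcal H^{\sort}}\le\|f\|_{\mathcal H^{\sort}}$.
(i) If $t\le t_1$ and $N_X(t)\le\kappa t^{1-d}$, then $\|f-g\|_{L^p(\X,\PP)}\ge ct^{s+1/p}$.
(ii) In all cases,
\[
\|f-g\|_{L^p(\X,\PP)}\ge c\,n^{-(s+1/p)/(d-1)}.
\]
\end{theorem}

\begin{proof}
Write $g=g_0\circ\sort$ with $g_0\in V_X$, and put $u=\tilde f-g_0$. Then $\|f-g\|_{L^p(\X,\PP)}\asymp\|u\|_{L^p(\Omega)}$. Since $I_Xf=I_X\tilde f$ is the point of $V_X$ nearest to $\tilde f$, Lemma \ref{lem:energy} gives $\|u\|^2\ge\|e_X\|^2\ge ct$. Since $\|g_0\|\le\|\tilde f\|$,
\[
\|u\|^2=\|\tilde f\|^2-2\ip{\tilde f,g_0}+\|g_0\|^2\le2\ip{\tilde f,u}.
\]
H\"older's inequality gives $\|u\|_{L^2(\Sigma_r)}\le Cr^{1/2-1/p}\|u\|_{L^p(\Omega)}$. Insert this in Lemma \ref{lem:source}(ii) at a scale $\tau\le t_0$. The series converges because $s>1$, and we obtain
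\[
\|u\|^2\le C\tau^{1/2}\|u\|+C\tau^{1-s-1/p}\|u\|_{L^p(\Omega)}.
\]
Take $\tau$ to be a small fixed multiple of $t$, so that $C\tau^{1/2}\le\|u\|/2$. Then $\|u\|_{L^p(\Omega)}\ge c\,t^{s-1+1/p}\|u\|^2\ge c\,t^{s+1/p}$, which is (i). For (ii), take $t=\min\{t_1,(\kappa/n)^{1/(d-1)}\}$.
\end{proof}

The norm condition holds for $\hat f_X^{\sort}$. It also holds for the minimizer of $\sum_i(g(x_i)-f(x_i))^2+\lambda\|g\|^2_{\mathcal H^{\sort}}$ for every $\lambda>0$, by comparison with $g=f$. For fixed $X$ and $\lambda$, adding centered noise to the data cannot lower the expected error, by linearity and Jensen's inequality.

\begin{theorem}[An optimal design]\label{thm:upper}
For all large $n$ there is a design $X\subset\Omega$ with at most $n$ points such that, for every smooth target $f$,
\[
\|f-\hat f_X^{\sort}\|_{L^2(\X,\PP)}\le
\begin{cases}Cn^{-s},&d=2,\\ Cn^{-(2s+1)/(2d-2)},&d\ge3.\end{cases}
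\]
\end{theorem}

\begin{proof}
\emph{The design.} Let $\gamma:=2s/(4s+d)<1/2$. For small $\delta>0$, let $J$ be the least integer with $2^J\delta\ge1$. For $0\le j\le J$, let $X_j$ be a maximal $2^{\gamma j}\delta$-separated subset of $\Sigma_{2^j\delta}$, and put $X=\bigcup_jX_j$. Comparing volumes gives $\#X_j\le C2^j\delta\,(2^{\gamma j}\delta)^{-d}$. Hence
\begin{equation}\label{eq:count}
\#X\le C\delta^{1-d}Q,\qquad Q:=\sum_{j=0}^J2^{j(1-\gamma d)}.
\end{equation}
Note that $\Sigma_1=\Omega$. So for $r\ge\delta$, every point of $\Sigma_{(A+5)r}$ is within
\[
\rho(r):=2\delta^{1-\gamma}\min\{(A+5)r,1\}^\gamma\le C\delta(r/\delta)^\gamma
\]
of $X$. For small $\delta$ we have $\rho(r)\le t_0$, and there is a constant $M\ge1$ such that $\rho(r)\le r$ for $r\ge M\delta$. Put $r_j:=2^jM\delta$.

\emph{The energy.} Lemma \ref{lem:zeros} with $U=\Sigma_{2r_j}$ and $\rho=\rho(r_j)$ gives
\begin{equation}\label{eq:strip}
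\|e_X\|_{L^2(\Sigma_{2r_j})}\le C\delta^s2^{j\gamma s}\|e_X\|\qquad(j\ge0).
\end{equation}
By (\ref{eq:orth}) and Lemma \ref{lem:source}(ii) with $t=r_0$,
\[
\|e_X\|^2=\ip{\tilde f,e_X}\le C\delta^{1/2}\|e_X\|\sum_{j\ge0}2^{j(1/2-s+\gamma s)}.
\]
The series converges because $\gamma<1/2$ and $s>1$. Thus $\|e_X\|\le C\delta^{1/2}$.

\emph{The $L^2$ error.} By (\ref{eq:strip}), $\|e_X\|^2_{L^2(\Sigma_{2r_0})}\le C\delta^{2s+1}$. The rest of $\Omega$ is covered by the layers $U_j=\{2r_j\le D\le4r_j\}$ with $r_j\le1$. Lemma \ref{lem:interior} gives
\[
\|e_X\|^2_{L^2(U_j)}\le C\rho(r_j)^{4s}r_j^{1-2s}\le C\delta^{2s+1}2^{j(4s\gamma+1-2s)}=C\delta^{2s+1}2^{j(1-\gamma d)}.
\]
Therefore
\begin{equation}\label{eq:err}
\|e_X\|_{L^2(\Omega)}^2\le C\delta^{2s+1}Q.
\end{equation}

If $d\ge3$, then $2s(d-2)>d$, which is equivalent to $\gamma d>1$. So $Q\le C$, and we take $\delta=Cn^{-1/(d-1)}$ in (\ref{eq:count}) and (\ref{eq:err}). If $d=2$, then $Q\le C\delta^{-1/(2s+1)}$. With $m:=\delta^{-(2s+2)/(2s+1)}$, the two bounds read $\#X\le Cm$ and $\|e_X\|^2_{L^2(\Omega)}\le Cm^{-2s}$. We take $m=cn$.
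\end{proof}

To see that the rate for $d=2$ is also exact, we use one more lemma from the appendix.

\begin{lemma}\label{lem:sat}
If $0\ne f\in\mathcal R$ and $\#X\le n$, then $\|e_X\|_{L^2(\Omega)}\ge cn^{-2s/d}$.
\end{lemma}

\begin{theorem}[Sorted versus unsorted and averaged kernels]\label{thm:main}
Let $f\in\mathcal R$ be nondegenerate. Then
\[
\inf_{\#X\le n}\|f-\hat f_X^{\sort}\|_{L^2(\X,\PP)}\asymp n^{-\beta},\qquad
\beta:=\min\Big\{\frac{2s}{d},\ \frac{2s+1}{2d-2}\Big\},
\]
and $\beta<2s/d$ if and only if $d\ge3$. For $d\ge3$, this rate holds for every nondegenerate smooth target. On the other hand, if $X\subset\X$ has small fill distance $h$ in $\X$, the interpolants of $f\in\mathcal R$ with $\K$ and with $\K^{perm}$ have $L^2(\X,\PP)$ error at most $Ch^{2s}$. On a grid this is $O(n^{-2s/d})$.
\end{theorem}

\begin{proof}
The inequality $\beta<2s/d$ is equivalent to $2s(d-2)>d$, that is, to $d\ge3$. The sorted rate follows from Theorem \ref{thm:lower}(ii), Theorem \ref{thm:upper} and Lemma \ref{lem:sat}.

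The last claim is Schaback's argument \cite{Sch}. Let $f=\Phi_s*F$ and $u=f-I_Xf$. Lemma \ref{lem:zeros} on the cube gives
\[
\|u\|_{L^2(\X)}^2\le Ch^{2s}\|u\|^2=Ch^{2s}\int_\X Fu\le Ch^{2s}\|F\|_{L^2}\|u\|_{L^2(\X)}.
\]
The $\K^{perm}$-interpolant lies in $V_{S_dX}$ and agrees with $f$ on $S_dX$. So it equals $I_{S_dX}f$, and the same bound applies.
\end{proof}

\begin{remark}[Optimal designs contain many near ties]
Suppose that $d\ge3$ and a sequence of designs has error $O(n^{-\beta})$ for a nondegenerate target. Take $t=Mn^{-1/(d-1)}$ with $M$ so large that the conclusion of Theorem \ref{thm:lower}(i) fails for $p=2$. Then $N_X(t)>\kappa M^{1-d}n$ for large $n$. A fixed fraction of the sorted points therefore satisfies $x^1-x^2=O(n^{-1/(d-1)})$.
\end{remark}

\begin{remark}[The boundary strip carries the error]\label{rem:h}
Let $X$ have small fill distance $h$ in $\Omega$. By (\ref{eq:orth}) and Lemmas \ref{lem:zeros} and \ref{lem:source}(ii), we have $\|e_X\|\le Ch^{1/2}$ and $\|e_X\|_{L^2(\Omega)}\le Ch^{s+1/2}$, the analogue of Johnson's order \cite{J01}. If $X$ is also $ch$-separated, then $N_X(h)\le Ch^{1-d}$. For nondegenerate $f$, Theorem \ref{thm:lower}(i) with $t$ a small multiple of $h$ then gives a matching lower bound. By Lemma \ref{lem:interior}, the error outside $\Sigma_{2Mh}$ is at most $CM^{1/2-s}h^{s+1/2}$ for $M\ge1$. So a strip of measure $O(h)$ carries all but an arbitrarily small fraction of the squared error.
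\end{remark}

\textbf{Extension to finite group actions.} Let $G$ be a nontrivial finite group of isometries of a convex polytope $\X$. Suppose that it is canonicalized onto a fundamental domain whose closure $\Omega$ is a convex polytope, such as a Dirichlet domain. Some facet of $\Omega$ meets the interior of $\X$. Choose $x_*$ in the interior of $\X$ and in the relative interior of that facet. Use the hyperplane of the facet in place of $x^1=x^2$, and pick the sets $X_j$ in the interior of $\Omega$. The proofs of Theorems \ref{thm:lower}--\ref{thm:main} and Proposition \ref{prop:example} then apply with only the constants changed. A single reflection is thus enough to cause the loss.

\subsection{Examples}

Narrow radial bumps centered on the diagonals are nondegenerate.

\begin{proposition}\label{prop:example}
Let $\phi\in C_c^\infty(\R^d)$ be radial and nonzero, and let $\mu\ge0$. For all small $\varepsilon>0$, the smooth target
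\[
f_\varepsilon:=(1-\Delta)^\mu\sum_{z\in S_dx_*}\phi\Big(\frac{\cdot-z}{\varepsilon}\Big)
\]
is nondegenerate. If $\mu=\lceil s\rceil-s$, then $f_\varepsilon\in\mathcal R$. Consequently, both in $\mathcal R$ and among all smooth targets, the degenerate functions form a proper linear subspace that is closed for the $H^{s+1}$ norm. Its complement is open and dense.
\end{proposition}

\begin{proof}
Work in the coordinates $y$ of Section \ref{sec:rkhs}. Multiply $f_\varepsilon$ by $\varepsilon^{s+2\mu-d/2}$ and write the result as $f=(1-\Delta)^\mu b_\varepsilon$. Then $\|\tilde f\|\le\|f\|=\|b_\varepsilon\|_{H^{s+2\mu}}\le C$, where constants in this proof do not depend on $\varepsilon$. For small $\varepsilon$ we have $\chi_*b_\varepsilon=\varepsilon^{s+2\mu-d/2}\phi(y/\varepsilon)$. By (P2) for $\Lambda^s$ and $(1-\Delta)^\mu$, the function $W_f$ differs by at most $C$ in $H^1$ from
\[
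\Lambda^s(1-\Delta)^\mu(\chi_*b_\varepsilon)=\varepsilon^{-d/2}\psi_\varepsilon(y/\varepsilon),\qquad
\hat\psi_\varepsilon:=\big(\sqrt{\varepsilon^2+|\xi'|^2}-i\xi^d\big)^s(\varepsilon^2+|\xi|^2)^\mu\hat\phi.
\]
Hence $\|a_f\|_{L^2}\ge\varepsilon^{-1/2}\|\tr\psi_\varepsilon\|_{L^2(\Gamma/\varepsilon)}-C$. As $\psi_\varepsilon\to\psi_0$ uniformly, it suffices to show that $\tr\psi_0\ne0$.

Write $|\xi|^{2\mu}\hat\phi(\xi)=\Psi(|\xi|)$. At $|\xi'|=\alpha$, the Fourier transform of $\tr\psi_0$ is $(2\pi)^{-1/2}L(\alpha)$, where $L(\alpha)=\int(\alpha-i\tau)^s\Psi(\sqrt{\alpha^2+\tau^2})\,d\tau$. Polar coordinates give, for $\lambda>0$,
\[
\int_0^\infty\alpha^\lambda L(\alpha)\,d\alpha=\int_0^\infty r^{\lambda+s+1}\Psi(r)\,dr\cdot\int_{-\pi/2}^{\pi/2}\cos^\lambda\vartheta\,\cos(s\vartheta)\,d\vartheta.
\]
The second factor is positive for large $\lambda$. The first is a Mellin transform of a nonzero function, so it is analytic in $\lambda$ and not identically zero. Thus $L\ne0$.

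Finally, if $\mu=\lceil s\rceil-s$, then $(1-\Delta)^sf=(1-\Delta)^{\lceil s\rceil}b_\varepsilon\in C_c^\infty((0,1)^d)$, so $f\in\mathcal R$. The last assertion follows because $f\mapsto a_f$ is linear, continuous and nonzero.
\end{proof}

Some exceptional targets must be excluded. If $s$ is an integer and an invariant $f\in C_c^\infty((0,1)^d)$ vanishes near all diagonals, then $\tilde f=1_\Omega f$, and Schaback's argument on $\Omega$ gives the rate $n^{-2s/d}$.

Table \ref{tab} lists our exponents for the kernel $(1+|x-y|)e^{-|x-y|}$, for which $s=(d+3)/2$.

\begin{table}[ht]
\centering
\caption{Exponent of $1/n$ in the $L^2$ error bounds for nondegenerate $f\in\mathcal R$.}\label{tab}
\begin{tabular}{cccc}
\toprule
$d$ & $\K$ or $\K^{perm}$, grid & $\K^{\sort}$, best design & $\K^{\sort}$, random design\\
\midrule
3 & $2$ & $7/4$ & $7/6$\\
6 & $3/2$ & $1$ & $5/6$\\
9 & $4/3$ & $13/16$ & $13/18$\\
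12 & $5/4$ & $8/11$ & $2/3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Probabilistic bounds}

For random designs the gap is wider, and it is present for $d=2$ as well.

\begin{proposition}
Let $f\in\mathcal R$ be nondegenerate, and let $X$ consist of $n$ independent draws from $\PP$. For large $n$, with probability at least $1-2/n$,
\[
cn^{-(s+1/2)/d}\le\|f-\hat f_X^{\sort}\|_{L^2(\X,\PP)}\le C\Big(\frac{\log n}{n}\Big)^{(s+1/2)/d},
\]
while the unsorted interpolant of the same data has error at most $C(\log n/n)^{2s/d}$.
\end{proposition}

\begin{proof}
By a union bound over small subcubes, the fill distance of $X$ in $\X$ is at most $C(\log n/n)^{1/d}$ with probability at least $1-1/n$. Sorting is $1$-Lipschitz, so the same bound holds for $\sort X$ in $\Omega$, as observed in \cite{CZ}. The upper bounds follow from Remark \ref{rem:h} and Theorem \ref{thm:main}.

Let $t=\varepsilon n^{-1/d}$. The variable $N=N_{\sort X}(t)$ is binomial with mean at most $Cnt=C\varepsilon^dt^{1-d}$. Since $\mathbb E2^N\le e^{\mathbb EN}$, the event $N>\kappa t^{1-d}$ has probability at most $\exp((C\varepsilon^d-\kappa\log2)t^{1-d})$. For a small fixed $\varepsilon$ and large $n$, this is below $1/n$. Now apply Theorem \ref{thm:lower}(i).
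\end{proof}

\section{Recovering the rate with a margin}

The loss comes from confining the kernel centers to $\Omega$. Placing centers outside the domain is a known remedy for boundary effects \cite{J00}, and invariance supplies the data there for free. For compactly supported targets, such as those of Proposition \ref{prop:example} with $\mu=0$, a thin margin is enough.

\begin{proposition}
Let $f\in C_c^\infty((0,1)^d)$ be invariant and let $\varepsilon>0$. Let $\Omega'$ be the dilate of $\Omega$ by the factor $(1+\varepsilon)^{1/d}$ about its centroid. Put $X=\Omega\cap m^{-1}\mathbb Z^d$, $Y=\Omega'\cap m^{-1}\mathbb Z^d$ and $n=\#X$. Then $f|_X$ determines $f|_Y$, we have $\#Y/n\to1+\varepsilon$ as $m\to\infty$, and
\[
\|f-(I_Yf)\circ\sort\|_{L^2(\X,\PP)}\le C_\varepsilon n^{-2s/d}.
\]
\end{proposition}

\begin{proof}
If $y\in Y\cap\X$, then $\sort y\in X$ and $f(y)=f(\sort y)$. If $y\notin\X$, then $f(y)=0$. The count follows by comparing volumes. The fill distance of $Y$ in $\Omega'$ is at most $C/m$. Apply Lemma \ref{lem:interior} to the polytope $\Omega'$ with $U=\Omega$, a fixed $r=r(\varepsilon)$ and $\rho=C/m$. Since $\|e_Y\|\le\|f\|$, the error on $\Omega$ is at most $C_\varepsilon m^{-2s}$.
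\end{proof}

\appendix
\section{Supporting estimates and remaining proofs}

Let $|v|_{s,B}$ be the top-order Sobolev--Slobodeckij seminorm on $B$. For any family of balls with bounded overlap, $\sum_B|v|_{s,B}^2\le C|v|_{s,\R^d}^2\le C\|v\|^2$. By the Bramble--Hilbert lemma of real order \cite{DS}, Sobolev embedding and scaling, for every ball $B$ of radius $\ell$ there is a polynomial $p$ of degree less than $s$ with
\begin{equation}\label{eq:BH}
\|v-p\|_{L^\infty(B)}\le C\ell^{s-d/2}|v|_{s,B}.
\end{equation}

\subsection*{Proof of Lemma \ref{lem:zeros}}

Fix a ball of radius $\ell_0$ in $\Omega$, and put $R_0=\operatorname{diam}\Omega/\ell_0\ge2$. For $x\in\Omega$ and $\ell\le\ell_0$, shrinking this ball towards $x$ gives a ball $B_x'\subset\Omega\cap B(x,R_0\ell)$ of radius $\ell$. Let $B_x=B(x,2R_0\ell)$. By scaling and the equivalence of norms in finite dimension, there is $C_0\ge1$ such that every polynomial $p$ of degree less than $s$ satisfies
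\begin{equation}\label{eq:poly}
\|p\|_{L^\infty(B_x)}+\ell\|\nabla p\|_{L^\infty(B_x)}\le C_0\|p\|_{L^\infty(B_x')}\le C\ell^{-d/2}\|p\|_{L^2(B_x')}.
\end{equation}
Set $A=2C_0R_0$, $t_0=\min\{1,\ell_0/(2C_0)\}$ and $\ell=2C_0\rho$. Let $x\in U$, and take $p$ from (\ref{eq:BH}) on $B_x$. The point where $|p|$ is largest on $B_x'$ is within $\rho$ of some $x_i\in X\cap B_x$. By (\ref{eq:poly}) and $v(x_i)=0$,
\[
\|p\|_{L^\infty(B_x')}\le2|p(x_i)|\le2\|v-p\|_{L^\infty(B_x)}.
\]
Hence $\|v\|_{L^2(B_x)}\le C\rho^s|v|_{s,B_x}$. Square this and sum over a maximal $\ell$-separated set of points $x\in U$. \qed

\bigskip
The remaining proofs use the following estimates. Parts (c) and (d) take the place of locality when $s$ is not an integer.

\begin{lemma}\label{lem:tools}
Let $u,v\in H^s$ and $0<\rho\le r\le1$, and let $\chi$ be a cutoff at scale $r$.
\begin{itemize}
\item[(a)] If $r\le t_0$, then $\|v\|_{L^2((\partial\Omega)^{+3r})}\le C(\|v\|_{L^2(\Sigma_{Ar})}+r^s\|v\|)$.
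\item[(b)] $\|\chi v\|\le C(\|v\|+r^{-s}\|v\|_{L^2((\supp\chi)^{+r})})$.
\item[(c)] If the supports of $u$ and $v$ are at distance at least $r$, then
\[
|\ip{u,v}|\le C\big\|\min(\ip{\xi},1/r)^{2s}\hat u\big\|_{L^2}\|v\|_{L^2}\le Cr^{-s}\|u\|\,\|v\|_{L^2}.
\]
\item[(d)] $|\ip{\chi u,v}-\ip{u,\chi v}|\le C(\rho/r)(\|u\|+r^{-s}\|u\|_{L^2})(\|v\|+\rho^{-s}\|v\|_{L^2})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $\ell=r$ and $x\in\partial\Omega$ in the preceding proof, so that $B_x'\subset\Sigma_{Ar}$. By (\ref{eq:BH}) and (\ref{eq:poly}), $\|v\|_{L^2(B_x)}\le C\|v\|_{L^2(B_x')}+Cr^s|v|_{s,B_x}$. Square and sum over a maximal $r$-separated subset of $\partial\Omega$.

(b) For $r=1$, take balls $B$ of radius $1/2$ with bounded overlap, such that the concentric balls of radius $1/4$ cover $\R^d$. Then
\[
\|\chi v\|^2\le C\sum_B\|\chi v\|^2_{H^s(B)}\le C\sum_{B\cap\supp\chi\ne\emptyset}\big(|v|_{s,B}^2+\|v\|^2_{L^2(B)}\big).
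\]
For general $r$, dilation gives
\[
|\chi v|_{s,\R^d}+r^{-s}\|\chi v\|_{L^2}\le C\big(|v|_{s,\R^d}+r^{-s}\|v\|_{L^2((\supp\chi)^{+r})}\big),
\]
and the left side is at least $c\|\chi v\|$.

(c) Fix an integer $N>s$. A change of variables shows that
\[
\ip{\xi}^{2s}=c_{N,s}\int_0^\infty(1-\cos(\tau\ip{\xi}))^N\tau^{-2s-1}\,d\tau.
\]
The multiplier $\cos(\tau\ip{\xi})$ enlarges supports by at most $\tau$, by finite propagation speed for the Klein--Gordon equation. So the range $\tau<r/N$ contributes nothing to $\ip{u,v}$. The remaining range gives a nonnegative symbol bounded by both $\ip{\xi}^{2s}$ and $Cr^{-2s}$. Apply the Cauchy--Schwarz inequality.

(d) Put $u_r=u(r\,\cdot)$ and $v_r=v(r\,\cdot)$. Then $\ip{u,v}=r^{d-2s}\int(r^2+|\xi|^2)^s\hat u_r\overline{\hat v_r}$. Uniformly in $r\le1$, the symbol $(r^2+|\xi|^2)^s$ is the sum of a bounded function supported in $|\xi|\le2$ and a symbol in the class $S^{2s}_{1,0}$. All derivatives of $\chi(r\,\cdot)$ are uniformly bounded. Its commutator with the first part is bounded on $L^2$. Its commutator with the second part has order $2s-1$, and so maps $H^s$ boundedly to $H^{1-s}$ \cite[\S18.1]{Hor}.

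The left side of (d) is therefore at most $Cr^{d-2s}\|u_r\|\,\|v_r\|_{H^{s-1}}$. To finish, use
\[
\|v_r\|_{H^{s-1}}\le(\rho/r)\|v_r\|+(\rho/r)^{1-s}\|v_r\|_{L^2}
\]
together with $r^{d/2-s}\|u_r\|\le C(\|u\|+r^{-s}\|u\|_{L^2})$ and the same bound for $v$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:source}}

(i) We may assume $t\le\operatorname{diam}\Omega$. Write $\ip{\tilde f,v}=\ip{f,v}-\ip{w,v}$. The first term is $O(\|v\|_{L^2})$ because $f\in H^{2s}$. Since $\supp w\subset\{D=0\}$, Lemma \ref{lem:tools}(c) with $r=\min(t,1)$ and Lemma \ref{lem:half} bound the second by $Ct^{1/2-s}\|v\|_{L^2}$.

(ii) Let $\zeta$ be a cutoff at scale $t$ that equals $1$ on $(\partial\Omega)^{+t}$ and is supported in $(\partial\Omega)^{+2t}$. Split the frequencies at $|\xi|=1/t$. Lemma \ref{lem:half}, followed by Lemma \ref{lem:tools}(a,b), gives
\[
|\ip{\tilde f,\zeta v}|\le Ct^{1/2}\|\zeta v\|+Ct^{1/2-s}\|\zeta v\|_{L^2}\le Ct^{1/2}\|v\|+Ct^{1/2-s}\|v\|_{L^2(\Sigma_{At})}.
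\]
The last term is at most a constant times the term $j=\lceil\log_2A\rceil$ of the series. The part of $(1-\zeta)v$ outside $\Omega$ lies in $Z$, so it is orthogonal to $\tilde f$. The part inside $\Omega$ is supported in $\{D\ge t\}$. Split it by a smooth partition of unity subordinate to the sets $\{2^{j-1}t<D<2^{j+1}t\}$, $j\ge0$, and apply (i) to each piece. \qed

\subsection*{Proof of Lemma \ref{lem:interior}}

Write $e=e_X$ and $N=\lceil s\rceil$. Choose cutoffs $\chi_0,\dots,\chi_N$ at scale $r$, supported in $U^{+r/2}$, such that $\chi_N=1$ on $U$ and $\chi_{k-1}=1$ on $(\supp\chi_k)^{+r/(4N+4)}$. Put $u_k=\chi_ke\in V_X^\perp$ and $E_k=\|u_k\|$.

Lemma \ref{lem:zeros} applies on $U^{+r}\subset\{D\ge r\}$. It gives $\|u_k\|_{L^2}\le C\rho^sE_k$ and $\|e\|_{L^2(U^{+r})}\le C\rho^s\|e\|$. The latter bound and Lemma \ref{lem:tools}(b) at scale $r/2$ give $E_k\le C\|e\|$.

For $k\ge1$ we have $u_k=\chi_ku_{k-1}$, so Lemma \ref{lem:tools}(d) yields
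\[
E_k^2=\ip{\chi_ku_{k-1},u_k}\le\ip{u_{k-1},\chi_ku_k}+C(\rho/r)E_{k-1}E_k.
\]
By (\ref{eq:orth}), Lemma \ref{lem:source}(i) and Lemma \ref{lem:tools}(c),
\[
\ip{u_{k-1},\chi_ku_k}=\ip{\tilde f,\chi_ku_k}-\ip{e-u_{k-1},\chi_ku_k}\le Cr^{-s}(r^{1/2}+\|e\|)\,\rho^sE_k.
\]
Thus $E_k\le C(\rho/r)^s(r^{1/2}+\|e\|)+C(\rho/r)E_{k-1}$. After $N\ge s$ steps we obtain $E_N\le C(\rho/r)^s(r^{1/2}+\|e\|)$. Finally, $\|e\|_{L^2(U)}\le\|u_N\|_{L^2}\le C\rho^sE_N$. \qed

\subsection*{Proof of Lemma \ref{lem:sat}}

Let $f=\Phi_s*F$. We first claim that $(1-\Delta)^s\tilde f=F-(1-\Delta)^sw$ is not zero in the interior of $\Omega$. For an integer $N>s+d/2$, we have $(1-\Delta)^sw=(1-\Delta)^N(\Phi_{N-s}*w)$. The function $\Phi_{N-s}$ is a multiple of $|x|^\nu K_\nu(|x|)$, where $K_\nu$ is a modified Bessel function. So it extends holomorphically, with exponential decay, to $\{x+iy:|y|<|x|/2\}$. Hence $(1-\Delta)^sw$ is real analytic in the interior of $\Omega$. If the claim failed, $F$ would be analytic there too. Since $F$ vanishes near $\partial\X$, it would vanish on $\Omega$, and then everywhere by invariance. This contradicts $f\ne0$.

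We can therefore fix $b\in C_c^\infty(\operatorname{int}\Omega)$ with $\ip{\tilde f,b}=1$. Let $t=\varepsilon n^{-1/d}$. Cut holes in $b$ around $X$ as in the proof of Lemma \ref{lem:energy}, now with a partition of unity on $\R^d$ at scale $t$. This gives $v\in V_X^\perp$, supported in $\supp b$, with
\[
\|b-v\|_{L^2}\le C\varepsilon^{d/2},\qquad\|v\|_{H^{2s}}\le Ct^{-2s}.
\]
For a small fixed $\varepsilon$, Lemma \ref{lem:source}(i) gives $\ip{\tilde f,v}\ge1/2$. Fix $\zeta\in C_c^\infty(\operatorname{int}\Omega)$ equal to $1$ near $\supp b$. By (\ref{eq:orth}) and Lemma \ref{lem:tools}(c),
\[
\tfrac12\le\ip{\zeta e_X,v}+\ip{(1-\zeta)e_X,v}\le Ct^{-2s}\|e_X\|_{L^2(\Omega)}+C\|e_X\|.
\]
So either $\|e_X\|_{L^2(\Omega)}\ge ct^{2s}$, as required, or $\|e_X\|\ge c$. In the second case, (\ref{eq:orth}) and Lemma \ref{lem:source}(ii) give $\|e_X\|^2\le C\tau^{1/2}\|e_X\|+C\tau^{1/2-s}\|e_X\|_{L^2(\Omega)}$ for every $\tau\le t_0$. A small fixed $\tau$ then yields $\|e_X\|_{L^2(\Omega)}\ge c$. \qed

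\end{document}
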